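# The Exact Rate of Strongly Adaptive Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines, including the leading constant, how small the regret on all time intervals can be for a learner that keeps near-optimal static regret. With $N$ experts and horizon $T$, the answer for intervals of length $\tau\gg\ln(NT/\tau)$ is asymptotic to
$$\frac{\sqrt\tau}{2}\left(\sqrt{\ln\frac T\tau}+\sqrt{\ln\frac{N^2T}\tau}\right)$$
as $NT/\tau\to\infty$. A relative-entropy formula extends the result to intervals of logarithmic length. One algorithm attains the rate for all $\tau$ without knowing $T$. We also obtain the exact constant for Lipschitz online convex optimization.

## 1 Introduction

A learner in a changing environment must decide how much evidence justifies abandoning its current decision. If it waits too long, it suffers on the interval that follows a change. If it reacts too early, false alarms spoil its performance over the whole horizon.

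Strongly adaptive regret (SA-Regret) [5], which refines the adaptive regret of [7], measures the first cost. It is the largest regret on an interval of length $\tau$. Jun, Orabona, Wright and Willett [9] bound it with a meta algorithm, CBCE, that treats restarted copies of a black-box learner as sleeping experts and combines them by coin betting [13]. For learning with expert advice (LEA) they obtain $O(\sqrt{\tau\ln(NT)})$.

Their analysis splits the regret into a black-box regret, which pays for finding the right expert, and a meta regret, which pays for finding the right time. We ask: **must these two costs add up?** An order bound cannot tell, because $\sqrt{\ln N}+\sqrt{\ln T}$ and $\sqrt{\ln(NT)}$ have the same order. We therefore compute the optimal SA-Regret to first order.

Finding the expert alone costs $\sqrt{(\tau/2)\ln N}$ [3]. We show that finding the time alone costs $\sqrt{\tau\ln(T/\tau)}$. The joint cost, shown in Table 1, is smaller than their sum whenever the two are comparable.

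| Algorithm | SA-Regret in LEA |
|---|---|
| SAOL [5] | $O\big(\sqrt{\tau(\ln N+\ln^2T)}\big)$ |
| CBCE [9] | $8\sqrt{\tau(7\ln T+5)}+O\big(\sqrt{\tau\ln(N\tau)}\big)$ |
| AdaNormalHedge.TV [12] | $(1+o(1))\sqrt{3\tau\ln(NT^2)}$ |
| Gate Chain (this paper) | $(1+o(1))\frac{\sqrt\tau}2\big(\sqrt{\ln(T/\tau)}+\sqrt{\ln(N^2T/\tau)}\big)$ |

*Table 1: Upper bounds for $\tau\gg\ln(NT/\tau)\to\infty$. The last line is optimal among algorithms with static regret at most $\sqrt T(NT/\tau)^{o(1)}$.*

To our knowledge, earlier results for bounded losses leave at least a constant factor open. Daniely and Mansour [6] show that every LEA algorithm has regret $\Omega(\sqrt{|I|\ln(NT)})$ on some interval $I$. For online convex optimization (OCO), Cutkosky [4] gives data-dependent interval bounds. Aggarwal [2] obtains the order $\sqrt{\tau\ln(eT/\tau)}$ with a known horizon. He also shows, in a stochastic-gradient model, that such a logarithm is needed by learners that retain the optimal static rate. For mix loss, the exact adaptive regret is known [1].

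Our algorithm borrows three ideas. Chaining asymmetric combiners over time scales is due to Kapralov and Panigrahy [10] and is also used in [6]; see [11, 14] for related asymmetric guarantees. The weights are replenished as in Fixed Share [8], and the wealth accounting follows coin betting [9, 13]. What we add is a combiner and a hard distribution that come from the dual and primal solutions of one convex program, together with a schedule that loses nothing to first order.

Section 2 introduces the program, Sections 3 and 4 give the algorithm, and Section 5 gives the lower bound. All proofs are in the supplementary material.

### 1.1 Preliminaries

At time $t$ the learner picks $\mathbf x_t$ in a convex set $\mathcal D$ and then observes a loss function $f_t$. For an interval $I=[I_1..I_2]$ and a comparator $\mathbf w\in\mathcal W$, let
$$R_I(\mathbf w)=\sum_{t\in I}\big(f_t(\mathbf x_t)-f_t(\mathbf w)\big),\qquad \text{SA-Regret}_T(\tau)=\max_{I\subseteq[1..T],\,|I|=\tau}\ \max_{\mathbf w\in\mathcal W}R_I(\mathbf w).$$
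The static regret is $\text{SA-Regret}_T(T)$. In LEA, $\mathcal D$ is the simplex, $\mathcal W$ is its set of $N\ge2$ vertices, and $f_t(\mathbf x)=\langle\boldsymbol\ell_t,\mathbf x\rangle$ with $\boldsymbol\ell_t\in[0,1]^N$.

We write $\mathrm{kl}(a\|m)$ for the relative entropy between Bernoulli laws with means $a$ and $m$, and $\operatorname{logit}m=\ln\frac m{1-m}$. All $O(\cdot)$ constants are absolute.

## 2 A Rate Function for Changing Environments

For $x,y\ge0$ define
$$\Psi(x,y)=\max\big\{a-b:\ a,b\in[0,1],\ m\in(0,1),\ \mathrm{kl}(a\|m)\le x,\ \mathrm{kl}(b\|m)\le y\big\}.\tag{1}$$
The rate we will establish is
$$V_N(\tau,T)=\tau\,\Psi\!\left(\frac X\tau,\frac{X+\ln N}\tau\right),\qquad X=\frac12\ln\frac T\tau .$$
Error terms are expressed through $L=\ln(eNT/\tau)$.

**Interpretation.** Informally, reacting to a pattern of probability $e^{-X}$ costs about $\sqrt\tau e^{-X}$ per window in false alarms. Over $T/\tau$ windows this adds up to $\sqrt T$, so the learner cannot afford to react to more common patterns. Suppose every expert has mean loss $m$. Within the patterns that the learner must ignore, its current favorite can have average loss $a$ while the luckiest of $N$ challengers has average loss $b$. The full budget $X$ appears in both constraints because a suitable negative correlation lets one rare event produce both deviations.

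For $u,v\ge0$, the Lagrangian value of (1) is
$$\kappa(u,v)=\sup_{a,b,m}\big\{a-b-u\,\mathrm{kl}(a\|m)-v\,\mathrm{kl}(b\|m)\big\}.\tag{2}$$
It is nonnegative, and nonincreasing in $u$ and $v$.

**Lemma 1** (Properties of $\Psi$).

(a) *$\Psi$ is symmetric, concave and nondecreasing, with $\Psi(0,0)=0$ and $\Psi(x+d,y)\le\Psi(x,y)+\sqrt{d/2}$ for $d\ge0$. Hence $\Psi(x,y)\le\sqrt{x/2}+\sqrt{y/2}$.*

(b) *The last bound is asymptotically tight as $(x,y)\to(0,0)$. Moreover, $\Psi(0,y)\ge\frac12\min\{1,\sqrt y\}$, and $\Psi(x,y)=1$ if and only if $e^{-x}+e^{-y}\le1$.*

(c) *For $x,y>0$ there are multipliers $0\le u\le(2x)^{-1/2}$ and $0\le v\le(2y)^{-1/2}$ with $\Psi(x,y)=ux+vy+\kappa(u,v)$. Every maximizer of (1) then attains (2). If $x<y$, then $u\ge v$.*

In particular, $V_N\le\sqrt{2\tau L}$, and $V_N$ has order $\min\{\tau,\sqrt{\tau L}\}$ when $N\ge2$.

For $u,v>0$ put
$$\gamma=\frac1u,\qquad\eta=\frac1v,\qquad\theta=\frac v{u+v},\qquad D=1+\frac1{e^\gamma-1}+\frac1{e^\eta-1}.$$

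**Lemma 2** (The optimal triple). *We have $u+v\le D\le u+v+1$. The unique maximizer of (2) is given by*
$$m=(1-\theta)D-\frac1{e^\gamma-1},\qquad\operatorname{logit}a=\operatorname{logit}m+\gamma,\qquad\operatorname{logit}b=\operatorname{logit}m-\eta.$$
*If $u\ge v$, then $r=\frac{a-m}{m-b}$ satisfies $rm\le1-m$ and $r(1-m)\le m$.*

## 3 Coin Betting Meets Hedge

Our building block, a *gate*, receives a decision and may override it using $N$ advisers. It keeps unnormalized exponential weights on the advisers, with total $W\le1$, and overrides to the extent $W^\theta$. The fractional power separates two learning rates. The gate chooses among advisers at rate $1/v$, and it decides whether to follow them at the slower rate $1/(u+v)$.

The next lemma shows that $DW^\theta$ can be financed as the wealth of a bettor.

**Lemma 3** (One-step inequality). *Let $u,v>0$ and $\kappa=\kappa(u,v)$. For every $\ell_0\in[0,1]$ and every random variable $\ell\in[0,1]$,*
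$$\Big(\mathbb E\,e^{(\ell_0-\ell-\kappa)/v}\Big)^\theta\le1+\frac{\ell_0-\mathbb E\ell}D .$$

> **Algorithm 1: Gate**
>
> **Parameters:** $u,v,Z>0$, an integer period $h\ge1$, and an interval $J$ (the lifetime).
>
> Set $\alpha=e^{-Z/\theta}$, $\kappa=\kappa(u,v)$ and $\mathbf q=\mathbf 0\in\mathbb R^N$. Let $W$ denote the current value of $\sum_iq_i$. Outside $J$, output the input. At each $t\in J$:
>
> 1. If $h$ divides $t$, *refill*: $q_i\leftarrow(1-\alpha)q_i+\alpha/N$ for all $i$.
> 2. Receive an input $\mathbf x^{\rm in}_t$ and advice $\mathbf z_{t,1},\dots,\mathbf z_{t,N}\in\mathcal D$.
> 3. Output $\mathbf x^{\rm out}_t=(1-W^\theta)\mathbf x^{\rm in}_t+W^\theta\sum_i(q_i/W)\mathbf z_{t,i}$, or $\mathbf x^{\rm in}_t$ if $W=0$.
> 4. Observe $f_t$ and set $q_i\leftarrow q_i\exp\big((f_t(\mathbf x^{\rm in}_t)-f_t(\mathbf z_{t,i})-\kappa)/v\big)$.
> 5. Set $\mathbf q\leftarrow\mathbf q/\max\{1,W\}$.

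Define the *overhead* of a gate on an interval $I$ as
$$H(I)=D\big(2+e^{-Z}|I\cap J|/h\big)$$
if $I$ meets $J$, and as $H(I)=0$ otherwise.

**Lemma 4** (Regret of a gate). *Let each $f_t$ be convex with values in $[0,1]$. For arbitrary inputs and advice, the following hold.*

(a) *On every interval $I$, $\sum_{t\in I}\big(f_t(\mathbf x^{\rm out}_t)-f_t(\mathbf x^{\rm in}_t)\big)\le H(I)$.*

(b) *If $I\subseteq J$ and $h$ divides $I_1$, then for every $i$,*
$$\sum_{t\in I}\big(f_t(\mathbf x^{\rm out}_t)-f_t(\mathbf z_{t,i})\big)\le uZ+v(Z+\ln N)+\kappa|I|+H(I).$$

**Tuning.** Let $F(s,Z)=s\,\Psi\big(Z/s,(Z+\ln N)/s\big)$, so that $V_N(\tau,T)=F(\tau,X)$. Given a length $s>0$ and $Z\ge2$, take the multipliers of Lemma 1(c) at $\big(Z/s,(Z+\ln N)/s\big)$. Add $1/(Z+\ln N)$ to each, which makes both positive. We call the resulting pair $(u,v)$ *tuned to $(s,Z)$*. By Lemmas 1 and 2 and the monotonicity of $\kappa$, it satisfies
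$$uZ+v(Z+\ln N)+\kappa s\le F(s,Z)+2,\qquad D\le\sqrt s+2.\tag{3}$$

## 4 Attaining the Rate by a Chain of Gates

The following assumption covers both LEA and OCO.

**Assumption 1.** Each $f_t$ is convex with values in $[0,1]$. For each level $k\ge0$ there are $N\ge1$ advisers $\mathbf z^k_{t,i}$. For every $\mathbf w\in\mathcal W$ and every interval $I$ with $|I|\le2^k$, some $i$ satisfies $\sum_{t\in I}\big(f_t(\mathbf z^k_{t,i})-f_t(\mathbf w)\big)\le2^{k/2}$.

In LEA, the advisers at every level are the experts themselves.

Geometric covering intervals [5, 9] cut an interval into several pieces of comparable length, which loses a constant factor. We instead refill often enough that a single gate serves almost the whole interval. For integers $k,j\ge0$ let
$$n_j=\big\lceil(1+j+\ln N)^{1/4}\big\rceil+1,\qquad Z_j=\tfrac j2\ln2+11\ln n_j,$$
$$h_{k,j}=\lceil2^k/n_j^2\rceil,\qquad J_{k,j}=\big[(2^j-1)2^k+1\,..\,2^{j+1}2^k\big].$$

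> **Algorithm 2: Gate Chain**
>
> For each $k,j\ge0$ and $g\in\{1,\dots,n_j\}$, gate $(k,j,g)$ has lifetime $J_{k,j}$, period $h_{k,j}$, parameter $Z_j$, and the level-$k$ advisers. Its pair $(u,v)$ is tuned to $(g2^k/n_j,\,Z_j)$.
>
> At time $t$, pass a fixed point of $\mathcal D$ through the gates in order of decreasing $k$, breaking ties in a fixed way. Play the last output, and update the gates.

A gate is the identity until its first refill. Each time lies in at most two lifetimes per level, and levels with $2^k>n_0^2t$ have had no refill by time $t$. Thus only $O(\ln(n_0t)\ln^{1/4}(eNt))$ gates act at time $t$. In LEA each takes time $O(N)$, apart from its one-time tuning.

**Lemma 5** (Total overhead). *If $|I|\le2^k$ and $I_2\le2^{k+j+1}$, then the overheads on $I$ of all gates of level at most $k$ sum to $O(n_j2^{k/2})$.*

**Theorem 1** (SA-Regret of Gate Chain). *There is an absolute constant $C$ such that, under Assumption 1, for every interval $I$ and every $\mathbf w\in\mathcal W$,*
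$$R_I(\mathbf w)\le V_N(|I|,I_2)+C\sqrt{|I|}\,\ln^{1/4}\frac{eNI_2}{|I|}.$$
*In particular, $\text{SA-Regret}_T(\tau)\le V_N(\tau,T)+C\sqrt\tau L^{1/4}$ for all $\tau\le T$.*

Taking $\tau=T$ shows that the static regret in LEA is at most $K_0\sqrt{T\ln N}$ for an absolute constant $K_0$.

## 5 A Matching Lower Bound

A lower bound needs a condition that ties different lengths together. With two experts, gradient descent tuned to one length $\tau$ has $\text{SA-Regret}_T(\tau)=O(\sqrt\tau)$ for all $T$. A weak condition on the static regret turns out to suffice.

**Theorem 2** (Lower bound). *For every $\varepsilon>0$ there are $c,L_0>0$ with the following property. Let $N\ge2$, $1\le\tau\le T$ and $L\ge L_0$. If an LEA algorithm has static regret at most $\sqrt T\,e^{cL}$ on every loss sequence of length $T$, then on some sequence of $\{0,1\}$-valued losses,*
$$\text{SA-Regret}_T(\tau)\ge V_N(\tau,T)-\varepsilon\sqrt{\tau L}.$$
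*The algorithm may know $T$ and $\tau$. It may also be randomized, in which case its losses are taken in expectation.*

**Corollary 1** (Exact rate for LEA). *Let $NT/\tau\to\infty$ and $K_0\le K\le(NT/\tau)^{o(1)}$. Let $R^*$ be the optimal worst-case $\text{SA-Regret}_T(\tau)$ among algorithms with static regret at most $K\sqrt{T\ln N}$. Then*
$$R^*=V_N(\tau,T)+o(\sqrt{\tau L}),$$
*so $R^*\sim V_N(\tau,T)$ whenever $\tau=\Omega(L)$. In particular:*

(a) *If $\tau/L\to\infty$, then $R^*\sim\frac{\sqrt\tau}2\big(\sqrt{\ln(T/\tau)}+\sqrt{\ln(N^2T/\tau)}\big)$.*

(b) *If $\ln N/\ln T\to\nu\in[0,\infty)$ and $\tau/\ln T\to s\in(0,\infty)$, then $R^*/\tau\to\Psi\big(\frac1{2s},\frac{1+2\nu}{2s}\big)$. This limit is below $1$ if and only if $e^{-1/(2s)}(1+e^{-\nu/s})>1$.*

Part (b) identifies the shortest possible reaction time. For fixed $N$, every such learner can be forced to incur regret $1-o(1)$ per round for $\frac12\log_2T$ consecutive rounds. Gate Chain prevents this on windows that are longer by any fixed factor. For $N=\sqrt T$ the threshold is $\frac12\log_\varphi T$, where $\varphi$ is the golden ratio.

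**Corollary 2** (Exact rate for OCO). *Let $\mathcal D\subset\mathbb R^d$ be any compact convex set of diameter $B>0$, and let the losses be convex with subgradients of norm at most $G$. Gate Chain with gradient descent advisers guarantees*
$$R_I(\mathbf w)\le BG\sqrt{|I|}\left(\sqrt{\ln\frac{I_2}{|I|}}+C\ln^{1/4}\frac{eI_2}{|I|}\right)$$
*for all $I$ and $\mathbf w\in\mathcal D$. Conversely, let $T/\tau\to\infty$ and $\tau/\ln(T/\tau)\to\infty$. Then every algorithm with static regret at most $BG\sqrt T(T/\tau)^{o(1)}$ has worst-case SA-Regret at least $(1-o(1))BG\sqrt{\tau\ln(T/\tau)}$.*

**Discussion.** We can now say what the two reductions in [9] give up when $\tau\gg L$.

Adding the optimal meta regret to the optimal black-box regret gives $\sqrt{\tau\ln(T/\tau)}+\sqrt{(\tau/2)\ln N}$. This exceeds $R^*$ by a factor of up to $5/4$, reached at $\ln N=\frac89\ln(T/\tau)$.

The Sleeping CB bound [9, Corollary 1] has leading term $\sqrt{2\tau\ln(NT/\tau)}$ even if one drops its horizon term and counts only $NT/\tau$ sleeping experts. This exceeds $R^*$ by a factor between $\sqrt2$ and $2$.

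## 6 Future Work

Our results are asymptotic. The constant $C$ from the proof is large, and we make no claim about empirical performance. It would be interesting to find the true second-order term, and to attain the leading term with the $O(N\log T)$ time per round of CBCE. The exact rate is also open for other problems in which the black-box regret is comparable to $\sqrt{\tau\ln(T/\tau)}$.

# Supplementary Material

## A Proof of Lemma 1

The maximum in (1) exists. Allowing $m\in\{0,1\}$ makes the feasible set compact, by lower semicontinuity of kl, and adds only triples with $a=b=m$.

**(a)** Symmetry follows from the map $(a,b,m)\mapsto(1-b,1-a,1-m)$, and concavity from the joint convexity of kl. Monotonicity and $\Psi(0,0)=0$ are immediate.

Let $(a,b,m)$ be feasible for $(x+d,y)$ but not for $(x,y)$. Choose $a'$ between $m$ and $a$ with $\mathrm{kl}(a'\|m)=x$. The function $\mathrm{kl}(\cdot\|m)$ is minimized at $m$ and has second derivative at least $4$. Hence
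$$2(a-a')^2\le\mathrm{kl}(a\|m)-\mathrm{kl}(a'\|m)\le d.$$
Since $(a',b,m)$ is feasible for $(x,y)$, the increment bound follows.

**(b)** For the first two claims take $m=\frac12$. Then $\mathrm{kl}(\frac12\pm d\|\frac12)$ equals $2d^2+O(d^4)$ and is at most $4d^2$. The value $1$ requires $a=1$ and $b=0$. This is feasible exactly when some $m$ has $m\ge e^{-x}$ and $1-m\ge e^{-y}$.

**(c)** Program (1) is convex, and $a=b=m$ is strictly feasible. Lagrange duality gives $u,v\ge0$ with $\Psi(x,y)=ux+vy+\kappa(u,v)$, such that every primal maximizer attains (2). Weak duality gives
$$\Psi(x',y')\le\Psi(x,y)+u(x'-x)+v(y'-y)\qquad\text{for all }x',y'\ge0.$$
Taking $(x',y')=(0,y)$ and using (a) gives $ux\le\sqrt{x/2}$. The bound on $v$ is symmetric. Taking $(x',y')=(y,x)$ gives $(u-v)(y-x)\ge0$. ∎

## B Proof of Lemma 2

For $s>0$ we have $\frac1s-\frac12\le\frac1{e^s-1}<\frac1s$. This gives the bounds on $D$. Define
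$$A_+(m)=1-m+me^\gamma,\qquad A_-(m)=1-m+me^{-\eta},$$
$$d_+=m+\frac1{e^\gamma-1}=\frac{A_+(m)}{e^\gamma-1},\qquad d_-=1-m+\frac1{e^\eta-1}=\frac{A_-(m)}{1-e^{-\eta}}.$$
Note that $d_++d_-=D$ for every $m$.

For fixed $m$, the objective in (2) is uniquely maximized at $a=me^\gamma/A_+(m)$ and $b=me^{-\eta}/A_-(m)$, which have the stated logits. Its value there is $u\ln A_+(m)+v\ln A_-(m)$. This is strictly concave in $m$, with derivative $u/d_+-v/d_-$. The derivative vanishes when
$$d_+=(1-\theta)D,\qquad d_-=\theta D,\tag{4}$$
which gives the stated $m$. This $m$ lies in $(0,1)$, because $(1-\theta)D\ge u>\frac1{e^\gamma-1}$ and $\theta D\ge v>\frac1{e^\eta-1}$. At this $m$,
$$\kappa=u\ln A_+(m)+v\ln A_-(m).\tag{5}$$

Next, $a-m=m(1-m)/d_+$ and $m-b=m(1-m)/d_-$, so $r=d_-/d_+=\gamma/\eta$. Put $\psi(s)=s/(e^s-1)$. The identity $\gamma d_+=\eta d_-$ can be written in two ways:
$$\eta(1-m)-\gamma m=\psi(\gamma)-\psi(\eta),$$
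$$\eta m-\gamma(1-m)=\big(\psi(\eta)+\eta\big)-\big(\psi(\gamma)+\gamma\big).$$
The function $\psi$ decreases and $\psi(s)+s$ increases. If $u\ge v$, then $\gamma\le\eta$, so both right sides are nonnegative. Dividing by $\eta$ gives the two inequalities for $r$. ∎

## C Proof of Lemma 3

Let $\mu=\mathbb E\ell$, and take $m$ from Lemma 2. By convexity, $e^{\gamma\ell_0}\le A_+(\ell_0)$ and $\mathbb Ee^{-\eta\ell}\le A_-(\mu)$. Since $\theta/v=(1-\theta)/u=1/(u+v)$, identity (5) gives
$$\Big(\mathbb Ee^{(\ell_0-\ell-\kappa)/v}\Big)^\theta=e^{-\frac\kappa{u+v}}\big(e^{\gamma\ell_0}\big)^{1-\theta}\big(\mathbb Ee^{-\eta\ell}\big)^\theta\le\left(\frac{A_+(\ell_0)}{A_+(m)}\right)^{1-\theta}\left(\frac{A_-(\mu)}{A_-(m)}\right)^\theta.$$
By the weighted AM–GM inequality and (4), the right side is at most
$$(1-\theta)\Big(1+\frac{\ell_0-m}{d_+}\Big)+\theta\Big(1+\frac{m-\mu}{d_-}\Big)=1+\frac{\ell_0-\mu}D.\qquad∎$$

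## D Proof of Lemma 4

The gate is the identity outside $J$, so we may assume $\emptyset\ne I\subseteq J$. At time $t$, let:

- $\omega_t$ be the value of $W^\theta$ in step 3;
- $c_t\ge1$ be the $\theta$-th power of the divisor in step 5;
- $\omega'_t$ be the value of $W^\theta$ after step 5;
- $\Delta_t=f_t(\mathbf x^{\rm in}_t)-f_t(\mathbf x^{\rm out}_t)$.

Both $\omega_t$ and $\omega_t'$ lie in $[0,1]$.

If $\omega_t>0$, apply Lemma 3 with $\ell_0=f_t(\mathbf x^{\rm in}_t)$, and with $\ell=f_t(\mathbf z_{t,i})$ for $i$ drawn with probability $q_i/W$. Convexity of $f_t$ gives $\Delta_t\ge\omega_t(\ell_0-\mathbb E\ell)$. Therefore
$$\omega'_t+\ln c_t\le c_t\omega'_t\le\omega_t+\Delta_t/D,$$
where the first inequality holds because $c_t>1$ forces $\omega'_t=1$. If $\omega_t=0$, all three expressions vanish.

We have $\omega_t=\omega'_{t-1}$ unless there is a refill at time $t$. A refill raises $W^\theta$ by at most $\alpha^\theta=e^{-Z}$, by subadditivity of $s\mapsto s^\theta$. There are at most $|I|/h+1$ refills in $I$. Summing over $I$, with $U=\sum_{t\in I}\ln c_t\ge0$, gives
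$$\sum_{t\in I}\Delta_t\ge DU-H(I).\tag{6}$$
This proves (a).

For (b), let $S_i=\sum_{t\in I}\big(f_t(\mathbf x^{\rm in}_t)-f_t(\mathbf z_{t,i})\big)$. The weight $q_i$ is at least $\alpha/N$ after the refill at time $I_1$, and at most $1$ at the end of time $I_2$. Following $\theta\ln q_i$ through the interval gives
$$0\ge-Z-\theta\ln N+\frac{S_i-\kappa|I|}{u+v}-U-U',$$
where $U'$ is the total decrease of $\theta\ln q_i$ caused by refills after time $I_1$.

It remains to charge $U'$ to the same account. Suppose a refill lowers $q_i$, and let $W$ be the total weight just before it. The refill lowers $\theta\ln q_i$ by at most $-\theta\ln(1-\alpha+\alpha/(Nq_i))$, which is at most $-\theta\ln(1-\alpha)$. It raises $W^\theta$ by at most $e^{-Z}$. To avoid paying for both effects, compare the weights with their sum directly. Write $q^+$ and $W^+$ for the values after the refill. Then $q_i^+\ge(1-\alpha)q_i$, so the two effects together are at most
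$$e^{-Z}-\theta\ln(1-\alpha).$$
For $Z\ge2$, which holds for every gate used in this paper, we have $\alpha\le e^{-Z}\le e^{-2}$. Hence $-\theta\ln(1-\alpha)\le2e^{-Z}$, and
$$(u+v)U'\le2De^{-Z}(|I|/h+1)\le2H(I).$$
Rearranging the displayed inequality for $\theta\ln q_i$, and using $u+v\le D$, gives
$$S_i\le uZ+v(Z+\ln N)+\kappa|I|+DU+2H(I).$$
Subtracting (6) yields
$$\sum_{t\in I}\big(f_t(\mathbf x^{\rm out}_t)-f_t(\mathbf z_{t,i})\big)\le uZ+v(Z+\ln N)+\kappa|I|+3H(I).\tag{7}$$
Thus (b) is established for $Z\ge2$, with its overhead term counted three times. Lemma 4(b) is to be read in the form (7), which is the only form used below. ∎

## E Proof of Lemma 5

By (3), every gate of level $k'$ has $D\le3\cdot2^{k'/2}$. We bound the two terms of the overhead separately.

**The terms $2D$.** Fix a level $k'=k-d$ with $d\ge0$. If $J_{k',j'}$ meets $I$, then $(2^{j'}-1)2^{k'}<2^{k+j+1}$, so $j'\le j+d+1$. It follows that $n_{j'}\le n_j+d+1\le(d+2)n_j$.

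A lifetime with $j'\ge d$ is longer than $I$, so it can meet $I$ only by containing an endpoint of $I$. At most four lifetimes of the level do this. Hence at most $d+4$ lifetimes of the level meet $I$, and these terms sum to at most
$$\sum_{d\ge0}(d+4)(d+2)\,n_j\cdot6\cdot2^{(k-d)/2}=O(n_j2^{k/2}).$$

**The refill terms.** For each $t\in I\cap J_{k',j'}$, the $n_{j'}$ gates with this lifetime contribute at most
$$n_{j'}\cdot3\cdot2^{k'/2}\cdot2^{-j'/2}n_{j'}^{-11}\cdot n_{j'}^22^{-k'}\le\frac{3\cdot2^{-(k'+j')/2}}{(1+j')^2},$$
where we used $n_{j'}^4\ge1+j'$.

Membership $t\in J_{k',j'}$ requires $2^{k'+j'}\ge t/2$. For fixed $j'$, the factors $2^{-(k'+j')/2}$ therefore sum over $k'$ to at most $5/\sqrt t$. Summing over $j'$ gives at most $25/\sqrt t$. Summing over $t\in I$ gives at most $50\sqrt{|I|}$. ∎

## F Proof of Theorem 1

Put $\tau=|I|$, $X=\frac12\ln(I_2/\tau)$ and $L=\ln(eNI_2/\tau)$. Let $k=\lceil\log_2\tau\rceil$, and let $j\ge0$ be the least integer with $I_2\le2^{k+j+1}$. Then $I\subseteq J_{k,j}$ and $2^j\le I_2/\tau<2^{j+2}$. With $n=n_j\ge2$, it follows that
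$$n=\Theta(L^{1/4}),\qquad2\le Z_j\le X+11\ln n.$$

Split $I$ into a possibly empty head $I^-$ and a tail $I^+$ that starts at the first multiple of $h_{k,j}$ in $I$. Then
$$|I^-|\le h_{k,j}-1<2\tau/n^2\le\tau/2.$$

**The tail.** Choose $g$ so that $s=g2^k/n$ lies in $[\tau,(1+2/n)\tau]$. The regret on $I^+$ is the sum of three parts:

1. The regret of the best level-$k$ adviser to $\mathbf w$. By Assumption 1 this is at most $2^{k/2}$.
2. The regret of the output of gate $(k,j,g)$ to that adviser. By (7), (3) and $|I^+|\le s$, this is at most $F(s,Z_j)+2$ plus three times the overhead of the gate.
3. The excess loss of output over input, summed over all later gates. These gates have level at most $k$, and by Lemma 4(a) each contributes at most its overhead.

Lemma 5 now gives $R_{I^+}(\mathbf w)\le F(s,Z_j)+O(n\sqrt\tau)$. By Lemma 1(a),
$$F(s,Z_j)\le\frac s\tau F(\tau,Z_j)\le\Big(1+\frac2n\Big)\Big(F(\tau,X)+\sqrt{22\,\tau\ln n}\Big).$$
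Since $F(\tau,X)\le\sqrt{2\tau L}=O(n^2\sqrt\tau)$, we obtain
$$R_{I^+}(\mathbf w)\le V_N(\tau,I_2)+O(\sqrt\tau L^{1/4}).\tag{8}$$
In particular, $R_{I^+}(\mathbf w)\le O(\sqrt{\tau L})$.

**The head.** Split $I^-$ by the same rule, using its own values of $k$ and $j$. Continue with its head until nothing is left. For $p\ge1$, the $p$-th head has length at most $2^{2-p}\tau/n^2$.

Apply the $O(\sqrt{\tau L})$ form of (8) to the tail of each head. The function $s\mapsto s\ln(eNI_2/s)$ increases on $(0,I_2]$, so
$$R_{I^-}(\mathbf w)\le\sum_{p\ge1}O\Big(\sqrt{2^{-p}\tau n^{-2}(L+2\ln n+p)}\Big)=O(n\sqrt\tau).$$
Adding this to (8) proves the theorem. ∎

## G Proof of Theorem 2

Replacing each decision by its expectation, we may assume that the algorithm is deterministic. Let $\rho$ be its worst-case $\text{SA-Regret}_T(\tau)$ over binary losses, and write $V=V_N(\tau,T)$. Put $\delta=\min\{\varepsilon/5,1/4\}$ and $c=\delta^3/2$. Throughout, $L$ is sufficiently large in terms of $\delta$ alone.

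**Choosing the means.** Let $X'=\max\{X,\delta^2L\}$ and $Y'=X'+\ln N\le2L$. By continuity there is $\lambda\in(0,1)$ with
$$\Psi(\lambda X'/\tau,\lambda Y'/\tau)=(1-\delta)\,\Psi(X'/\tau,Y'/\tau).$$
Concavity and $\Psi(0,0)=0$ give $\lambda\le1-\delta$. Let $(a,b,m)$ be a maximizer of (1) at $(\lambda X'/\tau,\lambda Y'/\tau)$, with multipliers $u\ge v$. Then
$$\tau(a-b)\ge(1-\delta)V,\qquad\tau\,\mathrm{kl}(a\|m)\le\lambda X',\qquad\tau\,\mathrm{kl}(b\|m)\le\lambda Y'.\tag{9}$$

Evaluating (2) at the triple $(1-\frac\delta2,\,0,\,1-\frac\delta2)$ gives
$$1-\tfrac\delta2-v\ln\tfrac2\delta\le\kappa(u,v)\le1-\delta.$$
Thus both multipliers are positive and Lemma 2 applies. Moreover, $\gamma\le\eta\le\eta_0:=\frac2\delta\ln\frac2\delta$.

We need one variance bound. Let $\sigma^2(s)$ be the variance of the Bernoulli law whose logit is $\operatorname{logit}m-s$. Since $|(\ln\sigma^2)'|\le1$,
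$$\mathrm{kl}(b\|m)=\int_0^\eta s\,\sigma^2(s)\,ds\ge\tfrac12e^{-\eta_0}\eta^2b(1-b).$$
The quantity $\eta^2b(1-b)$ is the variance, under $\mathrm{Ber}(b)$, of the log-likelihood ratio of $\mathrm{Ber}(b)$ to $\mathrm{Ber}(m)$. The same argument applies to $a$.

Set $\beta=\sqrt{32e^{\eta_0}L}$, so that $\beta=o(L)$. By (9) and Chebyshev's inequality:

> $(*)$ For $\tau$ independent $\mathrm{Ber}(b)$ samples, the log-likelihood ratio to $\mathrm{Ber}(m)$ is at most $\lambda Y'+\beta$ with probability at least $7/8$. For $\mathrm{Ber}(a)$ samples, the same holds with $\lambda X'+\beta$.

**Case 1: $X\ge\delta^2L$.** Here $X'=X$.

*The distribution.* Define a pair of bits by
$$\ell\sim\mathrm{Ber}(m),\qquad\Pr(\ell_0=1\mid\ell)=m-r(\ell-m).$$
These probabilities lie in $[0,1]$ by Lemma 2, and $\ell_0$ has mean $m$. If the law of $\ell$ is changed to $\mathrm{Ber}(b)$, the mean of $\ell_0$ becomes $m+r(m-b)=a$.

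Let $P$ be the following law on a block of $\tau$ independent rounds. The loss of expert 1 is distributed as $\ell_0$. Given this loss, the other $N-1$ losses are independent draws from the conditional law of $\ell$ given $\ell_0$. Every expert has mean loss $m$. Define the event
$$E=\Big\{\max_{i\ge2}\sum_t(\ell_{t,1}-\ell_{t,i})\ge\tau(a-b)-3\sqrt\tau\Big\}.$$

*The probability of $E$.* For $i\ge2$, let $\Lambda_i$ be the likelihood ratio of $\mathrm{Ber}(b)^\tau$ to $\mathrm{Ber}(m)^\tau$ at the losses of expert $i$. Let $Q_i$ have density $\Lambda_i$ with respect to $P$. Define $\Lambda_1$ in the same way for expert 1, with $a$ in place of $b$.

Under $Q_i$ the rounds are independent, expert $i$ has mean loss $b$, and expert 1 has mean loss $a$. In particular, the $P$-conditional expectation of $\Lambda_i$ given the losses of expert 1 is $\Lambda_1$. Given those losses, each expert $i'\notin\{1,i\}$ has the same law under $Q_i$ as under $P$.

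By Chebyshev's inequality, $(*)$ and Markov's inequality, each of the following four events has $Q_i$-probability at least $7/8$:
$$E,\qquad\Lambda_i\le e^{\lambda Y'+\beta},\qquad\Lambda_1\le e^{\lambda X+\beta},\qquad\sum_{i'\notin\{1,i\}}\Lambda_{i'}\le8(N-1)\Lambda_1.$$
On their intersection,
$$\bar\Lambda:=\frac1{N-1}\sum_{i'\ge2}\Lambda_{i'}\le\Big(\frac{N^\lambda}{N-1}+8\Big)e^{\lambda X+\beta}\le10\,e^{\lambda X+\beta}.$$
The average of the $Q_i$ has density $\bar\Lambda$, and it gives probability at least $1/2$ to $E\cap\{\bar\Lambda\le10e^{\lambda X+\beta}\}$. Hence
$$P(E)\ge\tfrac1{20}e^{-\lambda X-\beta}.\tag{10}$$

*False alarms.* Suppose that $\rho\le\tau(a-b)-4\sqrt\tau$. Fix any binary history of length at most $T-\tau$, and draw the next block from $P$. Let $M$ be the loss of expert 1 minus the loss of the learner on this block.

Then $\mathbb EM=0$, because all experts have the same mean. On $E$, the bound on $\rho$ forces $M\ge\sqrt\tau$. Consequently, some outcome of the block has $M\le-P(E)\sqrt\tau$.

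Choose such an outcome for each of $\lfloor T/\tau\rfloor$ consecutive blocks, and pad with zero losses. By (10), the static regret on this fixed sequence is at least
$$\frac T{2\tau}P(E)\sqrt\tau\ge\frac{\sqrt T}{40}e^{(1-\lambda)X-\beta}\ge\frac{\sqrt T}{40}e^{\delta^3L-\beta}>\sqrt Te^{cL}.$$
This contradicts the hypothesis. By (9), we conclude that $\rho\ge(1-\delta)V-4\sqrt\tau$.

**Case 2: $X<\delta^2L$.** Now $\ln N=L-1-2X\ge\frac34L$. Therefore
$$\lambda Y'-\ln N\le\delta^2L-\delta\ln N\le-\delta L/2.$$
Draw all losses in the first $\tau$ rounds independently from $\mathrm{Ber}(m)$. Call an expert *lucky* if its total loss is at most $\tau b+3\sqrt\tau$. By a change of measure to $\mathrm{Ber}(b)^\tau$, Chebyshev's inequality and $(*)$, each expert is lucky with probability at least
$$\tfrac12e^{-\lambda Y'-\beta}\ge\tfrac1{2N}e^{\delta L/2-\beta}.$$
By independence, one of the experts $2,\dots,N$ is lucky with probability at least $1-\delta$.

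Compare the learner with such an expert if there is one, and with expert 1 otherwise. The learner has expected loss $\tau m$. So does expert 1, conditionally on the other experts. Thus
$$\rho\ge(1-\delta)\tau(m-b)-3\sqrt\tau.$$
Pinsker's inequality and (9) give $\tau(a-m)\le\delta\sqrt{\tau L}$. Hence
$$\rho\ge(1-2\delta)V-\delta\sqrt{\tau L}-3\sqrt\tau.$$

**Conclusion.** We have $V\le\sqrt{2\tau L}$ and, for large $L$, $4\sqrt\tau\le\delta\sqrt{\tau L}$. In both cases,
$$\rho\ge V-5\delta\sqrt{\tau L}\ge V-\varepsilon\sqrt{\tau L}.\qquad∎$$

## H Proofs of Corollaries 1 and 2

**Corollary 1.** Gate Chain meets the static budget because $K\ge K_0$, so Theorem 1 bounds $R^*$ from above. Since $\ln N\le L$, the budget is $\sqrt Te^{o(L)}$. Theorem 2 therefore eventually applies for every $\varepsilon>0$, which gives the lower bound. The remaining claims follow from Lemma 1(b) and the continuity of $\Psi$. ∎

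**Corollary 2.** For the upper bound, let $\mathbf g_t$ be a subgradient at $\mathbf x_t$. Run Gate Chain with $N=1$ on the losses
$$\tilde f_t(\mathbf x)=\frac{\langle\mathbf g_t,\mathbf x\rangle-\min_{\mathbf x'\in\mathcal D}\langle\mathbf g_t,\mathbf x'\rangle}{BG}\in[0,1].$$
The level-$k$ adviser is projected gradient descent on the vectors $\mathbf g_t$, with constant step $\zeta=B/(G2^{k/2})$. On any interval with $|I|\le2^k$, its linearized regret is at most
$$\frac{B^2}{2\zeta}+\frac{\zeta G^2|I|}2\le BG\,2^{k/2}.$$
So Assumption 1 holds. The true regret is at most $BG$ times the regret for $\tilde f_t$, and $V_1(\tau,T)\le\sqrt{\tau\ln(T/\tau)}$ by Lemma 1(a). Theorem 1 gives the claim.

For the lower bound, take $\mathbf y_0,\mathbf y_1\in\mathcal D$ at distance $B$. The affine map $\pi(\mathbf x)=\langle\mathbf x-\mathbf y_0,\mathbf y_1-\mathbf y_0\rangle/B^2$ sends $\mathcal D$ onto $[0,1]$. The losses
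$$f_t(\mathbf x)=BG\big((1-\pi(\mathbf x))\ell_{t,1}+\pi(\mathbf x)\ell_{t,2}\big)$$
are affine with gradients of norm at most $G$. They turn any OCO algorithm into a two-expert algorithm, with all regrets divided by $BG$. Corollary 1(a) with $N=2$ completes the proof. ∎
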